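\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[on the depth needed to approximate $\nabla\phi$]{on the depth needed to approximate $\nabla\phi$\\with neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\phi:\R^d\to\R$ be a tanh, logistic or SiLU network with $\ell\ge2$ hidden layers of width $n$. We ask how wide a feedforward network with $k$ hidden layers and unrestricted weights must be to approximate $\nabla\phi$ to arbitrary accuracy. We prove that width $O(n)$ always suffices if and only if $k\ge2\ell-1$, the depth of unrolled backpropagation. With one layer fewer, width $n^{1+\Omega(1/\ell^2)}$ can be necessary. At $k=\ell$ the answer is $\Theta(n^2)$, the cost of finite differences, and for $k<\ell$ no finite width suffices. The threshold $2\ell-1$ persists when weights are counted instead of neurons. For an explicit sine network it holds against arbitrary activations, at constant relative error in the Jacobian. For double backpropagation the threshold is $4\ell-2$.
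\end{abstract}
\maketitle

One section of Saremi's paper~\cite{Sar19} is headed ``$\nabla\phi\neq$ feedforward neural network''. It observes that the gradient of a deep energy $\phi:\R^d\to\R$ is built from products of networks, and leaves the analysis of these products open. The paper concludes, in item (iii) of its discussion, that no feedforward network $\psi:\R^d\to\R^d$ of finite width approximates such a gradient. The product structure has since been a motivation for new architectures~\cite{RLA21,CPM25}. The conclusion, however, rests on a theorem about networks that satisfy $\partial_j\psi_i=\partial_i\psi_j$ exactly, which an approximation need not do. Indeed, a difference quotient of $\phi$ is a feedforward network. This leaves the question of whether the products cost a feedforward network anything, and if so how much.

We show that they cost either $\ell-1$ more layers or a polynomial increase in width. If $\phi$ has $\ell\ge2$ hidden layers of width $n$, then in the worst case, and for fixed $\ell$, the width needed by a $\psi$ with $k$ hidden layers is
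$$
\begin{array}{c|c|c|c}
k<\ell & k=\ell & \ell<k<2\ell-1 & k\ge2\ell-1\\ \hline
\infty & \Theta(n^2) & \Omega(n^{1+\alpha})\text{ and }O(n^2) & \Theta(n)
\end{array}
$$
where
\begin{equation}\label{eq:alpha}
\alpha=\frac{2\ell-1-k}{k(2\ell-2)}.
\end{equation}
This is Theorem~\ref{thm:main}, which we reach in order of increasing depth. We then give versions for arbitrary activations, for the number of weights, and for double backpropagation.

The upper bounds are the familiar ones. Gradients of arithmetic circuits cost a constant factor in size~\cite{BS83}, and simultaneously a constant factor in depth~\cite{KS91}. Our contribution is the lower bounds, which determine this depth exactly for neural networks. We know of no earlier superlinear bound for this problem at any $k\ge\ell$. Counting parameters gives only $\Omega(n)$. Exponential separations, such as the recent hierarchy for ReLU networks~\cite{Saf26}, have no analogue in this range, since quadratic width always suffices. Our methods draw on differential algebra~\cite{Ax71,JPS20} and on the dimension argument of Shoup and Smolensky~\cite{SS96,Raz10}; we say below what is taken from each.

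{\bf Two ways to compute $\nabla\phi$.} The activation $\sigma$ is the logistic function, $\tanh$, or $z/(1+e^{-\beta z})$ with $\beta>0$ (SiLU). Rescaling weights and shifting biases reduces these to
$$\sigma(z)=\frac{z^\iota}{1+e^{-z}},\qquad \iota\in\{0,1\}.$$
A \emph{$(k,W)$-network} is a map $A_k\circ\sigma\circ A_{k-1}\circ\dots\circ\sigma\circ A_0$, where the $A_h$ are arbitrary affine maps and each of the $k\geq 1$ hidden layers has at most $W$ neurons. (Its depth in the notation of~\cite{Sar19} is $L=k+1$.) A map is a \emph{$(k,W)$-limit} if, for every cube $Q$, it lies in the $L^2(Q)$ closure of the $(k,W)$-networks. Thus, as in~\cite{RT17}, the size is fixed and the accuracy is arbitrary.

Let $W_{\ell,k}(n)$ be the least $W$ such that $\nabla\phi$ is a $(k,W)$-limit for every scalar $(\ell,n)$-network $\phi$, in every input dimension. Throughout, $\ell\ge2$ is fixed, and constants may depend on it.

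\begin{proposition}[Finite differences and backpropagation]\label{prop:upper}
We have $W_{\ell,k}(n)\le n(n+1)$ for $k\ge\ell$, and $W_{\ell,k}(n)\le(\ell+1)n$ for $k\ge2\ell-1$.
\end{proposition}
\begin{proof}[\bf Proof]
As $\epsilon\to0$,
\begin{equation}\label{eq:gadgets}
\frac{\sigma(\epsilon z)-\sigma(0)}{\epsilon\,\sigma'(0)}\to z,\qquad
\frac{\sigma(z+\epsilon g)-\sigma(z)}{\epsilon}\to\sigma'(z)\,g,
\end{equation}
locally uniformly with all derivatives. These limits are standard (see e.g.~\cite{MKC20}), and this kind of convergence is preserved by composition. By the first limit, one neuron can carry a number through a layer.

Let $e_1,\dots,e_r$, with $r\le n$, be an orthonormal basis of the span of the input weights of $\phi$. The gradient lies in this span, so extra layers need only carry $r$ numbers. It therefore suffices to treat $k=\ell$ and $k=2\ell-1$. For $k=\ell$ use $\sum_i e_i\,(\phi(x+\epsilon e_i)-\phi(x))/\epsilon$.

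For $k=2\ell-1$, let $z^{(h)}$ be the preactivations in layer $h$ of $\phi$ and let $\delta^{(h)}=\partial\phi/\partial z^{(h)}$. Then $\delta^{(h)}=\sigma'(z^{(h)})\,g^{(h)}$ coordinatewise, where $g^{(\ell)}$ is constant and $g^{(h)}$ is linear in $\delta^{(h+1)}$ for $h<\ell$. Also $\nabla\phi$ is linear in $\delta^{(1)}$. Let layers $1,\dots,\ell-1$ run the forward pass and carry the preactivations. For $h=\ell,\dots,1$, let layer $2\ell-h$ compute $\delta^{(h)}$ with $2n$ neurons by~\eqref{eq:gadgets}, and carry $z^{(1)},\dots,z^{(h-1)}$.
\end{proof}

Both constructions have weights that tend to infinity, so the lower bounds must allow for this. We use Wilkie's theorem~\cite{Wil96} that the real exponential field is o-minimal. It implies~\cite{vdD98} that each member of a definable family of real meromorphic functions of one variable is analytic, monotone and of constant sign on each interval of a partition of the line, with a number of division points that is bounded over the family. Networks of a fixed shape, and their derivatives, are definable jointly in the inputs and the parameters.

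\begin{proposition}[Derivatives converge too]\label{prop:tame}
Let $g$ be smooth and definable, for instance the gradient of a network. If networks $\psi_\nu$ of a fixed shape converge to $g$ in $L^2(Q)$, then a subsequence converges almost everywhere on $Q$ together with its first and second derivatives.
\end{proposition}
\begin{proof}[\bf Proof]
Let $f_\nu$ be a fixed partial derivative, possibly of order zero, of a component of $\psi_\nu-g$. On each line in direction $j$ it has at most $C$ intervals of monotonicity, with $C$ independent of $\nu$ and of the line. So the set where $|f_\nu|\le\epsilon$ and $|\partial_jf_\nu|\ge\eta$ meets the line in length at most $2C\epsilon/\eta$. By Fubini's theorem, if $f_\nu\to0$ in measure then $\partial_jf_\nu\to0$ in measure. Apply this twice and pass to a subsequence.
\end{proof}

{\bf At most $\ell$ hidden layers.} Put $T_0(s)=s$, $T_{h+1}=\sigma\circ T_h$ and $T=T_{\ell-1}$. The hard example is the $(\ell,2m+1)$-network
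\begin{equation}\label{eq:hard}
\phi(s,x,y)=\sum_{j=1}^m\sigma(Z_j),\qquad Z_j=T(s)+T(y_j)+\sum_{i=1}^mT(x_i).
\end{equation}
Here $\partial_{x_i}\phi=T'(x_i)\sum_j\sigma'(Z_j)$. The idea is that $\sigma'(Z_j)$ is not available before layer $\ell$, and if that is the last layer, each pair $(i,j)$ has to be paid for separately. To make this precise we must describe everything that the earlier layers can produce as their weights diverge.

Fix a sequence $\psi_\nu$ of networks of one shape, restricted to a line on which only $s$ varies, and fix a point $s_0$. Fix also a nonprincipal ultrafilter on the indices $\nu$; ``most $\nu$'' and ``$\lim$'' refer to it. Sequences $f=(f_\nu)$ of real meromorphic functions of $s$, identified when they agree for most $\nu$, form a field with derivation $d/ds$. Its constants are the hyperreals $\R^*$. Define a tower of subfields by
$$\cK_0=\R^*(s),\qquad \cK_h=\cK_{h-1}\big(e^{T_{h-1}},\ e^{z_1},e^{z_2},\dots\big),$$
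where $z_1,z_2,\dots$ are the finitely many preactivations in layer $h$ of $(\psi_\nu)$, if there is such a layer. Every derivative $\sigma^{(p)}(z)$ is a rational function of $z$ and $e^z$. So by induction each $\cK_h$ is a differential field. It contains $T_h$, the neurons of layer $h$, and the restrictions to the line of all their partial derivatives in all inputs.

Each $f\in\cK_h$ is a sequence from one definable family, and the division points of the $f_\nu$ have finitely many limits. Hence there is an interval $I=(s_0,s_0+\delta)$ such that, on any compact part of $I$, most $f_\nu$ are analytic, monotone and of constant sign. The function $\lim|f_\nu|$ is then monotone on $I$. After shrinking $\delta$, it is either $0$ throughout, or $\infty$ throughout, or neither at any point. We call $f$ \emph{small}, \emph{large} or \emph{moderate} accordingly, and \emph{bounded} if it is not large.

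The bounded elements of $\cK_h$ form a valuation ring, whose maximal ideal consists of the small elements. Let $F_h$ be the residue field. It is the field of limits of rational expressions in the first $h$ layers. We record three facts.
\begin{itemize}
\item By the mean value theorem, the derivative of a bounded element is bounded, and that of a small element is small. If $f$ is bounded and $f'$ is small, then $\lim f_\nu$ is constant on $I$. So $F_0\subset F_1\subset\cdots$ are differential fields with constants $\R$.
\item If bounded elements, or vectors of them, are linearly dependent over $\cK_h$, then their residues are dependent over $F_h$. To see this, divide the relation by a coefficient of which the others are bounded multiples. We call this \emph{specialization}. The same argument with coefficients in $\R^*$ shows that $F_0=\R(s)$, and that each $F_h$ has finite transcendence degree over $\R$.
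\item A nonzero sequence that does not depend on $\nu$ is moderate. So we may regard $T_h$ as an element of $F_h$, and $u_h=e^{T_h}$ as an element of $F_{h+1}$.
\end{itemize}

\begin{proposition}[In the limit, a layer only solves linear differential equations]\label{prop:ode}
The field $F_h$ is generated over $F_{h-1}$ by solutions of nontrivial homogeneous linear differential equations with coefficients in $F_{h-1}$.
\end{proposition}
\begin{proof}[\bf Proof]
A \emph{monomial} is a nonzero element of $\cK_{h-1}$ times a product of integer powers of the exponentials adjoined at step $h$. Monomials form a group, and the derivative of a monomial is a $\cK_{h-1}$-multiple of it.

We claim that every nonzero sum $G$ of $p$ monomials is a moderate multiple of a monomial. This is clear for $p=1$. In general, divide so that one term is $1$. Then $G'$ and $G''$ are sums of fewer than $p$ monomials. If $G'/G$ is bounded, integrating it shows that $G/G(s_1)$ is moderate for a fixed $s_1>s_0$ close to $s_0$, and $G(s_1)\in\R^*$ is a monomial. Otherwise $G/G'$ is small, and so is its derivative $1-GG''/G'^2$. Then $G$ is a moderate multiple of $G'^2/G''$, as in asymptotic integration in Hardy fields, and the claim follows by induction.

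Every bounded $f\in\cK_h$ is a quotient $G_1/G_2$ of sums of monomials. By the claim we may take $G_2$ moderate, and then $G_1$ is bounded. Finally, if $G$ is a bounded sum of $p$ monomials, then $G,G',\dots,G^{(p)}$ are dependent over $\cK_{h-1}$. Specialization gives the equation for the residue of $G$.
\end{proof}

The next proof follows the Galois-theoretic approach to iterated exponentials in~\cite{JPS20}. It uses a consequence of Ax's theorem~\cite[Theorem 3]{Ax71}. Suppose a differential field with constants $\CC$ contains $g_1,\dots,g_p$, linearly independent over $\mathbb{Q}$ modulo $\CC$, and nonzero $w_1,\dots,w_p$ with $w_i'/w_i=g_i'$. Then its transcendence degree over $\CC$ exceeds $p$.

\begin{proposition}\label{prop:trans}
For every $h\ge0$, $u_h$ is transcendental over $F_h$.
\end{proposition}
\begin{proof}[\bf Proof]
For $h=0$ this says that $e^s$ is not an algebraic function. Let $h\ge1$, $F=F_{h-1}(\sqrt{-1})$ and $u=u_{h-1}$. By induction $u$ is transcendental over $F$. We have
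$$u'/u\in F,\qquad T_h=\frac{a\,u}{1+u},\qquad a=T_{h-1}^{\,\iota}\in F\setminus\{0\}.$$
Suppose that $u_h$ is algebraic of degree $r$ over $F_h$. Its conjugates all have logarithmic derivative $T_h'$, so its norm $w\in F_h$ satisfies $w'/w=rT_h'$.

By Proposition~\ref{prop:ode}, $u$ and $w$ lie in a differential field with constants $\CC$ that is generated over $F$ by finitely many solutions of linear equations. Adjoin a full set of solutions of a common left multiple of these equations. We obtain a Picard--Vessiot extension $E$ of $F$ that contains $u$ and $w$. It has finite transcendence degree over $F$, and hence over $\CC$.

The subextension $F(u)/F$ is Picard--Vessiot, with automorphisms $u\mapsto cu$ for $c\in\CC\setminus\{0\}$. Each of these extends to $E$, by the Galois correspondence~\cite[Chapter 1]{vdPS03}. The images $w_c\in E$ of $w$ satisfy
$$w_c'/w_c=g_c',\qquad g_c=\frac{r\,a\,cu}{1+cu}.$$
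As rational functions of $u$ the $g_c$ have distinct poles, so they are linearly independent modulo $\CC$. By Ax's theorem $E$ has infinite transcendence degree, a contradiction.
\end{proof}

\begin{proposition}[At equal depth, finite differences are optimal up to a constant]\label{prop:equal}
Suppose that networks $\psi_\nu$ of a fixed shape, with $k\le\ell$ hidden layers, converge in $L^2(Q)$ to the gradient of~\eqref{eq:hard} on some cube $Q$. Then $k=\ell$, and the last hidden layer has at least $m^2/2$ neurons.
\end{proposition}
\begin{proof}[\bf Proof]
Pass to the subsequence of Proposition~\ref{prop:tame}. The function $T$ is analytic and not affine. So by Fubini's theorem we can fix $(x,y)$ with these properties: the convergence holds for almost every $s$ with $(s,x,y)\in Q$; all $T'(y_j)$ and $T''(x_i)$ are nonzero; and the numbers $b_j=T(y_j)+\sum_iT(x_i)$ are distinct.

Build the fields above on this line, with $(s_0,x,y)$ interior to $Q$, and write $\psi=(\psi_\nu)$. The components of $\psi-\nabla\phi$ and their partial derivatives up to order two are small elements of $\cK_\ell$. Hence the residues of $\psi$ and of these derivatives are $\nabla\phi$ and its derivatives.

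Let $F=F_{\ell-1}$ and $u=e^{T(s)}$. By Proposition~\ref{prop:trans}, $u$ is transcendental over $F$. The $p$th derivative of the logistic function is a polynomial of degree $p+1$ in that function, and $Z_j=b_j+T(s)$ is a nonzero element of $F$. Therefore $\sigma^{(p)}(Z_j)\in F(u)$ has a single pole, at $u=-e^{-b_j}$, of order exactly $p+1$. It follows that
\begin{equation}\label{eq:indep}
\text{$1$ and all the $\sigma^{(p)}(Z_j)$ are linearly independent over $F$.}
\end{equation}
If $k<\ell$, the components of $\psi$ lie in $\cK_{\ell-1}$. Then $\partial_{y_1}\phi=T'(y_1)\sigma'(Z_1)$ lies in $F$, contrary to~\eqref{eq:indep}.

Let $k=\ell$, and write $\psi=a_0+\sum_{\mu=1}^Wa_\mu\sigma(z_\mu)$ with constant vectors $a_\mu$. The partial derivatives of $z_\mu$ lie in $\cK_{\ell-1}$. So the $m^2$ vectors $\partial_{y_j}\partial_{x_r}\psi$ lie in the $\cK_{\ell-1}$-span of the $2W$ vectors $a_\mu\sigma'(z_\mu)$ and $a_\mu\sigma''(z_\mu)$. If $2W<m^2$ they are dependent, and specialization gives $c_{jr}\in F$, not all zero, with $\sum_{j,r}c_{jr}\,\partial_{y_j}\partial_{x_r}\nabla\phi=0$. The $x_i$ component of this relation is
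$$\sum_jT'(y_j)\Big(\sigma'''(Z_j)\,T'(x_i)\sum_rc_{jr}T'(x_r)+\sigma''(Z_j)\,T''(x_i)\,c_{ji}\Big)=0.$$
By~\eqref{eq:indep} the coefficient of each $\sigma''(Z_j)$ vanishes. So every $c_{ji}$ is zero, a contradiction.
\end{proof}

{\bf Fewer than $2\ell-1$ hidden layers.} For $k>\ell$ we need another invariant, and the backward paths of~\cite{Sar19} supply it. The entry $\partial_j\psi_i$ is a sum over the paths from output $i$ to input $j$. Each path contributes its weights times the slopes $\sigma'(z)$ of the neurons on it. Hence, if $\psi$ has $N$ neurons in $k$ hidden layers, its Jacobian has the form
\begin{equation}\label{eq:paths}
D\psi(x)=P(\text{the $N$ slopes at }x),\qquad \deg P\le k,
\end{equation}
for a polynomial map $P$ that does not depend on $x$. A path in the Hessian of $\phi$ goes up to the top layer and down again, and so meets $2\ell-1$ neurons. We show that lowering this degree requires many more variables.

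The span of the values of $P^{\otimes t}$ has dimension at most $\binom{N+kt}{kt}$, the number of monomials available. This is the measure of Shoup and Smolensky~\cite{SS96}, used as in Raz's elusive functions~\cite{Raz10}; see~\cite{KV19} for an account. We need a lower bound for it that applies to a Hessian, separates adjacent degrees, and tolerates error.

Let $q,K\ge2$ and $b\ge1$ be integers, and put $M=q^{b+K}$ and $t=q^b$. A word $p\in[q]^{b+K}$ has $K$ \emph{windows} $p_a\cdots p_{a+b}$, for $a=1,\dots,K$. Take a variable $\xi_{a,w}$ for each $a\in[K]$ and $w\in[q]^{b+1}$, and define $H(\xi)\in\CC^M$ by
$$H(\xi)_p=\prod_{a=1}^K\xi_{a,\,p_a\cdots p_{a+b}}.$$

\begin{proposition}[Products along paths are far from maps of lower degree]\label{prop:words}
Let $1\le k\le K$, $0<c\le1$ and $N\le c\,t\,q^{K/k}$, and put $\kappa=4e(q^{-1}+c^{1/K})$. Let $\Pi$ be the orthogonal projection onto a subspace $U\subset(\CC^M)^{\otimes t}$ of dimension $D\le\binom{N+kt}{kt}$. If the coordinates of $\zeta$ are independent and uniform on the unit circle, then
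$$\E\,\|\Pi H(\zeta)^{\otimes t}\|^2\le(\kappa M)^t.$$
In particular, if $\kappa<1$, the real $\xi$ with $H(\xi)^{\otimes t}\in U$ form a proper algebraic subset.
\end{proposition}
\begin{proof}[\bf Proof]
The coordinates of $H^{\otimes t}$ are indexed by $t$-tuples of words. Each coordinate is a monomial $\pi$, which records the multiset of $a$th windows for every $a$. Let $\mu(\pi)$ be the probability that a uniformly random tuple gives $\pi$, and let $e_\pi$ be the normalized indicator vector of the tuples that give $\pi$. The $e_\pi$ are orthonormal, and so are the random variables $\pi(\zeta)$. Therefore
$$\E\,\|\Pi H(\zeta)^{\otimes t}\|^2=M^t\sum_\pi\mu(\pi)\lambda_\pi,\qquad\lambda_\pi=\|\Pi e_\pi\|^2,$$
where $0\le\lambda_\pi\le1$ and $\sum\lambda_\pi\le D$.

For $a<K$ and $w\in[q]^b$, let $n_{a,w}$ count the words of the tuple in which windows $a$ and $a+1$ overlap in $w$. Put $R_a=\prod_wn_{a,w}!$, which is determined by $\pi$. To recover a tuple from $\pi$, first order the first windows, in at most $t!$ ways. Once the $a$th windows are placed, a window of index $a+1$ that begins with $w$ must go to one of $n_{a,w}$ known words. This leaves at most $R_a$ choices for all windows of that index. Since $t!/M^t\le q^{-Kt}$,
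$$\mu(\pi)\le q^{-Kt}R_1\cdots R_{K-1}.$$
For a random tuple and fixed $a$, the $n_{a,w}$ are the occupancies of $t$ balls thrown into $t$ bins. Each occupancy vector has probability $t!/(t^tR_a)$, so
$$\E R_a=\binom{2t-1}{t}\frac{t!}{t^t}\le4^t.$$
By H\"older's inequality,
$$\sum_\pi\mu(\pi)^{K/(K-1)}=\E\,\mu(\pi)^{1/(K-1)}\le q^{-Kt/(K-1)}\,4^t.$$
A second application gives $\sum\mu(\pi)\lambda_\pi\le D^{1/K}(4/q)^t$. Finally, $D\le(e(1+N/t))^{kt}$, and so
$$\frac4q\,D^{1/(Kt)}\le\frac{4e}{q}\,\big(1+c\,q^{K/k}\big)^{k/K}\le\kappa.$$
For the last claim, note that $\|H(\zeta)^{\otimes t}\|^2=M^t$. So if $\kappa<1$, the polynomial map $(1-\Pi)H^{\otimes t}$ is not identically zero.
\end{proof}

We now realize $H$ inside a Hessian. Let $K=2\ell-1$, $b=K-2$ and $n=q^{K-1}$. Then
$$M=n^2,\qquad t\,q^{K/k}=n^{1+\alpha},$$
with $\alpha$ as in~\eqref{eq:alpha}. Take columns $V_1,\dots,V_K$, each a copy of $[q]^{K-1}$. Join consecutive columns by the de Bruijn rule: a word is joined to the $q$ words obtained by deleting its first letter and appending a letter. Any $i\in V_1$ and $j\in V_K$ are connected by exactly one path that crosses the columns in order. Its vertices are the windows of the concatenated word $ij$.

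\emph{Fold} this graph by directing all edges towards the middle column $V_\ell$. Give every vertex $v$ its own input $x_v$, and for an activation $\tau$ set
\begin{equation}\label{eq:folded}
z_v=x_v+\sum_{u\to v}\tau(z_u),\qquad\phi_\tau(x)=\sum_{v\in V_\ell}\tau(z_v).
\end{equation}
This network has $Kn$ inputs, $Kn$ neurons and unit weights. Its $\ell$ hidden layers are $V_h\cup V_{K+1-h}$, for $h=1,\dots,\ell$. The two halves interact only in $V_\ell$. So for $i\in V_1$ and $j\in V_K$,
\begin{equation}\label{eq:block}
\partial_i\partial_j\phi_\tau=\sum_{v\in V_\ell}\tau''(z_v)\,\partial_iz_v\,\partial_jz_v=H(\xi)_{ij},
\end{equation}
where $\xi_v=\tau''(z_v)$ on $V_\ell$ and $\xi_v=\tau'(z_v)$ on the other columns.

\begin{proposition}\label{prop:middle}
There is $c>0$ such that, for large $q$ and $k\le2\ell-2$, the gradient $\nabla\phi_\sigma$ is at positive $L^2(Q)$ distance, on every cube $Q$, from the networks with $k$ hidden layers and at most $c\,n^{1+\alpha}$ neurons.
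\end{proposition}
\begin{proof}[\bf Proof]
Take $c$ small and $q$ large, so that $\kappa<1$. Suppose that such networks $\psi_\nu$ converge to $\nabla\phi_\sigma$. We may assume that they have one shape, with $N$ neurons. Let $J_\nu(x)$ be the $V_1\times V_K$ block of $D\psi_\nu(x)$. By~\eqref{eq:paths}, all the tensors $J_\nu(x)^{\otimes t}$ lie in a subspace $U_\nu$ of dimension at most $\binom{N+kt}{kt}$.

Along a subsequence, $U_\nu$ converges to a subspace $U$ with the same bound. By Proposition~\ref{prop:tame} and~\eqref{eq:block}, $H(\xi(x))^{\otimes t}\in U$ for almost every $x\in Q$, and hence for all $x$ by analyticity. But $x\mapsto z$ is a bijection, and $\sigma',\sigma''$ are not constant, so the values $\xi(x)$ cover an open set. This contradicts Proposition~\ref{prop:words}.
\end{proof}

\begin{theorem}[Linear width is possible exactly from $2\ell-1$ hidden layers on]\label{thm:main}
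Let $\ell\ge2$. There is $c>0$ such that for all $n\ge3$:
\begin{itemize}
\item[(a)] $W_{\ell,k}(n)=\infty$ if $k<\ell$;
\item[(b)] $\frac12\lfloor\frac{n-1}2\rfloor^2\le W_{\ell,k}(n)\le n(n+1)$ if $k=\ell$;
\item[(c)] $c\,n^{1+\alpha}\le W_{\ell,k}(n)\le n(n+1)$ if $\ell<k<2\ell-1$;
\item[(d)] $n\le W_{\ell,k}(n)\le(\ell+1)n$ if $k\ge2\ell-1$.
\end{itemize}
\end{theorem}
\begin{proof}[\bf Proof]
The upper bounds are Proposition~\ref{prop:upper}. Part (a) and the lower bound in (b) are Proposition~\ref{prop:equal}.

For (c), carry each input of~\eqref{eq:folded} up to the layer where it is used. This shows that $\phi_\sigma$ is a limit of $(\ell,Kq^{K-1})$-networks, locally uniformly with its derivatives. So $\nabla\phi_\sigma$ is a $(k,W)$-limit for $W=W_{\ell,k}(Kq^{K-1})$, and Proposition~\ref{prop:middle} gives $kW\ge c\,q^{(K-1)(1+\alpha)}$. For general $n$, take the largest $q$ with $Kq^{K-1}\le n$, and decrease $c$.

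For (d), take $\phi=\sum_{i\le n}T_\ell(x_i)$. The functions $1,\partial_1\phi,\dots,\partial_n\phi$ are linearly independent on any cube. If $W<n$, the Gram matrix of $1,\psi_1,\dots,\psi_n$ is singular, and it remains so in the limit.
\end{proof}

{\bf Arbitrary activations and constant error.} Theorem~\ref{thm:main} concerns particular activations and gives no rate. Neither restriction is needed for the threshold if the error is measured on the Jacobian.

In a \emph{general network}, each neuron applies its own $C^1$ function to one or several affine functions of the inputs and of earlier neurons. The outputs are affine in the inputs and the neurons. The \emph{size} $N$ is the total number of arguments of the neurons, and the network has \emph{$k$ layers} if no directed path meets more than $k$ neurons. This allows skip connections, learned activations, gated units and exact products. The slopes are now the $N$ partial derivatives of the neurons in their arguments, and~\eqref{eq:paths} still holds. We may also allow ReLU neurons, since~\eqref{eq:paths} then holds almost everywhere.

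Backpropagation computes $\nabla\phi_{\sin}$ exactly by a general network with $2\ell-1$ layers and size at most $3Kn$.

\begin{theorem}[One layer fewer loses a third of the Hessian]\label{thm:robust}
Let $\phi=\phi_{\sin}$ be as in~\eqref{eq:folded}, with $n=q^{2\ell-2}$, and let $x$ be uniform on $[0,2\pi]^{Kn}$. There is $c>0$ such that, for large $q$, every general network $\psi$ with $1\le k\le2\ell-2$ layers and size at most $c\,n^{1+\alpha}$ satisfies, in the Frobenius norm,
$$\E\,\|D\psi-\nabla^2\phi\|^2\ge\tfrac13\,\E\,\|\nabla^2\phi\|^2.$$
\end{theorem}
\begin{proof}[\bf Proof]
Take $c$ small and $q$ large, so that $\kappa\le2^{-K}/4$. Each $z_v$ is a fresh uniform input plus a function of earlier ones. So the $z_v$ are independent and uniform modulo $2\pi$.

Let $B$ and $J$ be the $V_1\times V_K$ blocks of $\nabla^2\phi$ and $D\psi$. In~\eqref{eq:block} we have $\xi_v=(\zeta_v+\bar\zeta_v)/2$, where $\zeta_v=\mathrm{i}e^{\mathrm{i}z_v}$ on $V_\ell$ and $\zeta_v=e^{\mathrm{i}z_v}$ elsewhere. Thus $\E\|B\|^2=2^{-K}n^2$. Moreover, $B$ is the average of the $2^K$ vectors obtained from $H(\zeta)$ by conjugating the variables of some columns, and each of these has the law of $H(\zeta)$.

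Let $\hat J=J/\|J\|$, with $\hat J=0$ if $J=0$. By~\eqref{eq:paths}, $\hat J^{\otimes t}$ lies almost surely in a fixed subspace $U$ as in Proposition~\ref{prop:words}. For any vector $X$ we then have $|\langle\hat J,X\rangle|^2\le\|\Pi X^{\otimes t}\|^{2/t}$. Apply this to each of the $2^K$ vectors. Convexity, Jensen's inequality and Proposition~\ref{prop:words} give $\E\langle\hat J,B\rangle^2\le\kappa n^2$. Hence
\begin{equation}\label{eq:error}
\E\|J-B\|^2\ge\E\|B\|^2-\E\langle\hat J,B\rangle^2\ge\tfrac34\,2^{-K}n^2.
\end{equation}
The same holds for the $V_K\times V_1$ block. Since $3/8>1/3$, it remains to show that
\begin{equation}\label{eq:total}
\E\|\nabla^2\phi\|^2=(4+o(1))\,2^{-K}n^2\qquad(q\to\infty).
\end{equation}

Let $g_v$ be the derivative of $\phi$ with respect to the output of neuron $v$. The chain rule gives
$$\nabla^2\phi=-\sum_vg_v\sin z_v\,\nabla z_v\nabla z_v^\top.$$
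Both $g_v$ and $\nabla z_v$ are polynomials in the cosines of the preactivations. The symmetry $z_v\mapsto-z_v$ therefore makes distinct terms orthogonal in expectation. Also, two vertices are joined by at most one directed path, so
$$\|\nabla z_v\|^2=1+\sum_{u\to v}\cos^2z_u\,\|\nabla z_u\|^2,$$
and the summands are independent of each other and of $z_v$.

Let $v$ be in layer $h<\ell$. The recursion shows that $\|\nabla z_v\|^2$ is $O(q^{h-1})$ and has mean $(1+o(1))(q/2)^{h-1}$. Further, $g_v$ is a sum of $q^{\ell-h}$ orthogonal products of cosines, so $\E g_v^2\le q^{\ell-h}$. Layer $h$ thus contributes $O(nq^{\ell+h-2})=O(n^2/q)$.

For $v\in V_\ell$ we have $g_v=1$, and the recursion has $2q$ summands. So $\|\nabla z_v\|^2$ has mean $(2+o(1))(q/2)^{\ell-1}$ and variance $O(q^{2\ell-3})$. The top layer contributes $n\cdot\frac12\cdot(4+o(1))(q/2)^{2\ell-2}$, which proves~\eqref{eq:total}.
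\end{proof}

\begin{remark}\rm
This also bounds the error of $\psi$ itself. Suppose that the second partial derivatives of $\psi$ are bounded by $\Lambda\ge1$ on the cube. By~\eqref{eq:error} there are $i\in V_1$ and $j\in V_K$ for which $f=\psi_i-\partial_i\phi$ has $|\partial_jf|\ge2^{-K}$ at some point. By~\eqref{eq:block}, $|\partial_j^2f|\le\Lambda+K$. Moving a distance $2^{-K-1}/(\Lambda+K)$ in direction $j$ gives $\sup|f|=\Omega(1/\Lambda)$. For tanh, logistic or SiLU networks with polynomially bounded weights, the uniform error is therefore at least $1/\mathrm{poly}(n)$.
\end{remark}

{\bf Counting weights.} We return to the activation $\sigma$. The cost of evaluating a network is its number of nonzero weights, and one might hope that the extra neurons of a shallower network are cheap in this sense. The threshold is the same.

\begin{proposition}\label{prop:weights}
For infinitely many $S$ there is a network $\phi$ with $\ell$ hidden layers and $S$ nonzero weights that has the following property. On any cube, approximating $\nabla\phi$ to arbitrary $L^2$ accuracy is possible with $2\ell-1$ hidden layers and $O(S)$ nonzero weights, while with $k\le2\ell-2$ hidden layers it requires $\Omega(S^{1+\gamma})$ of them, where
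$$\gamma=\frac{2\ell-1-k}{(k+1)(2\ell+1)}.$$
\end{proposition}
\begin{proof}[\bf Proof]
Take columns $V_0,\dots,V_{2\ell}$, each a copy of $[q]^{2\ell}$, joined by the de Bruijn rule and folded at $V_\ell$. Now the vertices of $V_0\cup V_{2\ell}$ are the inputs, the other vertices are the neurons, and the edges carry weights $\theta$. Let $\phi$ be the sum of the neurons in $V_\ell$. Then $S=\Theta(q^{2\ell+1})$. The construction in Proposition~\ref{prop:upper} spends $O(1)$ weights on each weight and each neuron of $\phi$, which gives the upper bound.

Choose the biases so that at $x=0$ every preactivation equals a number $z_0$ with $\sigma'(z_0)\sigma''(z_0)\ne0$. The edges of the path from $i\in V_0$ to $j\in V_{2\ell}$ are the windows of $ij$, now with $K=b=2\ell$. So the $V_0\times V_{2\ell}$ block of $\nabla^2\phi(0)$ is a nonzero constant times $H(\theta)$.

Let $\psi$ have $k$ hidden layers and at most $N=\lfloor c\,t\,q^{K/(k+1)}\rfloor=\Theta(S^{1+\gamma})$ nonzero weights, with $c$ and $q$ such that $\kappa<1$. After unused neurons are deleted, there are finitely many possible wiring graphs $G$. Multiply each weight by the slope of the neuron it enters, if any. The Jacobian is a polynomial of degree $k+1$ in these at most $N$ numbers, and the polynomial depends only on $G$. Hence the $t$th tensor power of its block lies in a subspace $U_G$ to which Proposition~\ref{prop:words} applies, with $k+1$ in place of $k$.

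We can therefore choose $\theta$, with nonzero entries, such that $H(\theta)^{\otimes t}\notin U_G$ for all these $k$ and $G$. Suppose that a sequence of such networks converged to $\nabla\phi$. A subsequence would share one graph $G$. Proposition~\ref{prop:tame} and analyticity would then give $H(\theta)^{\otimes t}\in U_G$, a contradiction.
\end{proof}

{\bf Double backpropagation.} An energy is trained through a loss on its gradient, so it has to be differentiated twice. This is the computational drawback of implicit parametrization discussed in~\cite{Sar19}. For a fixed sample $(x,y)$, consider the denoising loss as a function of the hidden biases $\beta$ of $\phi$,
$$\cL(\beta)=\tfrac12\|\nabla_x\phi(x;\beta)-y\|^2.$$
The usual computation of $\nabla\cL$ sweeps through the network four times. At linear width, not one layer of these sweeps can be saved.

\begin{proposition}\label{prop:double}
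If $\phi$ is an $(\ell,n)$-network with at most $n$ inputs, then $\beta\mapsto\nabla\cL(\beta)$ is a $(4\ell-2,O(n))$-limit. For $k<4\ell-2$, there are such networks for which it is a $(k,W)$-limit only if
$$W=\Omega(n^{1+\gamma'}),\qquad\gamma'=\frac{4\ell-2-k}{k(4\ell-3)}.$$
\end{proposition}
\begin{proof}[\bf Proof]
Carry $\beta$ through all layers. As in Proposition~\ref{prop:upper}, $2\ell-1$ layers compute $r=\nabla_x\phi-y$. Another $2\ell-1$ layers compute $\nabla_\beta\phi=(\delta^{(1)},\dots,\delta^{(\ell)})$ at both $x$ and $x+\epsilon r$. The difference quotient tends to $\nabla\cL$.

For the lower bound let $K=4\ell-2$. Take columns $V_1,\dots,V_K$, each a copy of $[q]^{K-1}$, joined by the de Bruijn rule. Fold the first $2\ell-1$ columns as in~\eqref{eq:folded}, with $\tau=\sigma$ and with biases $\beta_v$ in place of the inputs $x_v$, to get a network $\phi_1$. Fold the last $2\ell-1$ columns in the same way to get $\phi_2$. For each $w\in[q]^{K-2}$ introduce an input $x_w$. It feeds, with weight one, the neurons of $V_{2\ell-1}$ that end in $w$ and those of $V_{2\ell}$ that begin with $w$. Then $\phi=\phi_1+\phi_2$ is an $(\ell,4q^{K-1})$-network.

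Two neurons $v\in V_{2\ell-1}$ and $v'\in V_{2\ell}$ share an input exactly when the de Bruijn rule joins them, which we write as $v\sim v'$. So for $i\in V_1$ and $j\in V_K$,
$$\frac{\partial^2\cL}{\partial\beta_i\,\partial\beta_j}
=\sum_{v\sim v'}\frac{\partial^2\phi_1}{\partial\beta_i\,\partial\beta_v}\,\frac{\partial^2\phi_2}{\partial\beta_{v'}\,\partial\beta_j}=H(\xi)_{ij}.$$
Here $b=K-2$, and $\xi_v$ is $\sigma''(z_v)$ on the two top columns and $\sigma'(z_v)$ elsewhere. The map $\beta\mapsto z$ is a bijection. The proof of Proposition~\ref{prop:middle} now applies with this $K$, and gives $kW\ge c\,q^{K-2+K/k}=c\,q^{(K-1)(1+\gamma')}$. Take the largest $q$ with $4q^{K-1}\le n$.
\end{proof}

{\bf Discussion.} We close with what is settled and what is not.
\begin{itemize}
\item[(i)] The products in $\nabla\phi$ do separate implicit from explicit parametrization, as~\cite{Sar19} anticipated, but the separation has a definite extent. At equal depth it is a factor $\Theta(n)$ in width, and it falls to a constant factor exactly when $\psi$ has $2\ell-1$ hidden layers. None of our lower bounds assumes that $D\psi$ is symmetric.
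\item[(ii)] For energies with two hidden layers, the case worked out in~\cite{Sar19}, the answer is complete up to constants. The width needed is infinite with one hidden layer, $\Theta(n^2)$ with two, and $\Theta(n)$ with three or more. In general, a denoising autoencoder that is to match every energy with $\ell$ hidden layers at comparable width needs the depth of that energy followed by its mirror image.
\item[(iii)] We have not determined the exponent for $\ell<k<2\ell-1$. The first open case is $\ell=3$, $k=4$, where the width is between the orders $n^{17/16}$ and $n^2$. Also, the quadratic bound comes with no explicit accuracy, and the constant error in Theorem~\ref{thm:robust} is measured on the Jacobian. Whether the threshold holds for a constant relative $L^2$ error in $\psi$ itself, with unrestricted weights, remains open.
\end{itemize}

\end{document}
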